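\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{claim}{Claim}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lo}{\underline\lambda}
\newcommand{\hi}{\overline\lambda}
\newcommand{\Es}{E^{\mathrm s}}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}

\title{The largest eigenvalue of elliptical covariance matrices\\ when the radii are chosen after the directions}
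\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the sample covariance matrix of $N$ elliptical observations in dimension $M\asymp N$, with a general population covariance $\Sigma$. We allow the radii to depend arbitrarily on all $N$ directions. We fix only the empirical mean of the squared radii and bound their relative standard deviation by $\sigma$. The Tracy--Widom limit holds for every such choice if and only if $\sigma=o(N^{-2/3})$. At the critical scale we find the joint limit of the least and greatest attainable values of the largest eigenvalue. The least converges to the root $\ell$ of $\sum_a(\mathcal A_a-\ell)_+^2=b^2$, where $(\mathcal A_a)$ is the Airy$_1$ point process. Above the critical scale it lies below the spectral edge by an explicit multiple of $(\sigma^2/N)^{2/7}$, until it saturates at $\sigma\asymp N^{-1/5}$. For $\Sigma=I$ and $\lim M/N\ne1$, its fluctuations in this range are Gaussian and smaller than the Tracy--Widom scale.
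\end{abstract}

\section{Introduction}

Let $\mathbf u_1,\dots,\mathbf u_N$ be independent and uniform on the unit sphere of $\R^M$, and let $\Sigma$ be a positive definite matrix. An elliptical sample is obtained by attaching a radius $\xi_i\ge0$ to each direction and setting $\mathbf x_i=\xi_i\Sigma^{1/2}\mathbf u_i$. With $\phi=M/N$ and $\xi_i^2=\phi w_i$, its sample covariance matrix is
\[
\mathcal W(w)=\phi\sum_{i=1}^N w_i\,\Sigma^{1/2}\mathbf u_i\mathbf u_i^*\Sigma^{1/2}.
\]
Wen, Xie, Yu and Zhou \cite{WXYZ} obtained the Tracy--Widom limit for the largest eigenvalue $\|\mathcal W(w)\|$ at the deformed Mar\v cenko--Pastur edge $\lambda_+$. In their work the $w_i$ are independent of each other and of the directions, and fluctuate on the scale $N^{-1/2}$. Their proof leaves the directions in place and exchanges the radii one at a time for Gaussian radii.

This argument suggests a question: once the directions have been drawn, how far can the radii move the largest eigenvalue? To formulate it, put
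\begin{gather*}
\mathcal S_\sigma=\Big\{w\in[0,\infty)^N:\ \frac1N\sum_iw_i=1,\ \ \frac1N\sum_i(w_i-1)^2\le\sigma^2\Big\},\\
\lo(\sigma)=\min_{w\in\mathcal S_\sigma}\|\mathcal W(w)\|,\qquad
\hi(\sigma)=\max_{w\in\mathcal S_\sigma}\|\mathcal W(w)\|.
\end{gather*}
Informally, the answer is as follows.

\begin{claim}
The interval $[\lo(\sigma),\hi(\sigma)]$ shrinks to a single Tracy--Widom point exactly when $\sigma=o(N^{-2/3})$. For $\sigma\asymp N^{-2/3}$, its left end has a limit law that involves the whole Airy point process. For larger $\sigma$, with $\tau\asymp\min(\sigma,N^{-1/5})$,
\[
\lambda_+-\lo(\sigma)\asymp(\tau^2/N)^{2/7},
\]
and in the null case $\lo(\sigma)$ has Gaussian fluctuations of order $(N^3\tau)^{-2/7}$.
\end{claim}

In particular, radii of the size considered in \cite{WXYZ} can push the largest eigenvalue below the edge by order $N^{-4/7}$, and no further. In the null case the resulting value fluctuates on the scale $N^{-5/7}$.

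Weights computed from a whole sample are common in statistics. Robust scatter estimators use them, and some robust mean estimators choose them precisely to minimize the largest eigenvalue \cite{CDG}. The interval above contains the outcome of every weighting rule with the given spread.

The Tracy--Widom limit is now well understood for independent observations. Elliptical models with non-concentrated radii are treated in \cite{DX,DXYZ}. Chen and Lyu \cite{CL} and Ma, Fan and Misiakiewicz \cite{MFM} prove the limit under concentration of quadratic forms. The closest result to ours is by Ma, Yu and Zhou \cite{MYZ}. They allow each radius to depend on its own direction and show, under a concentration condition, that the limit about $\lambda_+$ persists up to the sharp threshold $\sigma=o(N^{-1/3})$. All these works assume that the observations are independent.

The unconstrained end of our problem is related to the semidefinite relaxation of the Sherrington--Kirkpatrick model, studied in \cite{MS}. For that model the exponent $2/5$ was predicted by Hastings \cite{Ha} and Aspelmeier and Moore \cite{AM}, and the fluctuation exponent corresponding to $N^{-4/5}$ by Aspelmeier and Braun \cite{AB}. Esfandiari and Hajiaghayi \cite{EH} recently determined the rank of the optimizer and the first correction to the value for orthogonally invariant cost matrices. Thus these two endpoint exponents are not new, and neither is the idea of spreading a trial matrix over many edge eigenvectors.

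Our contribution is the dependence on $\sigma$, which to our knowledge has not been studied. It consists of the threshold $N^{-2/3}$, the critical limit law, the exponent $2/7$ with its constant, and a central limit theorem throughout the supercritical range. The last result requires the most work, because the fluctuations can be much smaller than the error in our formula for $\lo(\sigma)$.

Section 2 fixes notation and Section 3 states the results. Section 4 collects tools and reduces the problem to a semidefinite program, which is bounded from both sides in Section 5. The three theorems are proved in Sections 6, 7 and 8. Four auxiliary lemmas are proved in the Appendix.

\section{Notation and basic conditions}

The letters $c,C$ denote positive constants. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A vector $x\in\R^N$ is identified with the matrix $\diag(x)$, and arithmetic on vectors is entrywise. We set
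\[
\av x=\frac1N\sum_ix_i,\qquad |x|_N=\av{x^2}^{1/2},\qquad \sd(x)=|x-\av x|_N .
\]
An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $A\prec B$ or $A=O_\prec(B)$ if $|A|\le N^\varepsilon B$ w.h.p.\ for every $\varepsilon>0$. The following quantities are fixed throughout:
\[
\kappa_a=(a/N)^{2/3},\qquad \zeta_a=N^{-1/12}\kappa_a,\qquad n=\lceil N^{0.7}\rceil,\qquad n_1=\lceil N^{0.59}\rceil .
\]
We always assume the two conditions below, which are those placed on the dimensions and the population in \cite{WXYZ}. Let $\pi_\Sigma$ be the empirical spectral distribution of $\Sigma$.

\begin{cond}
$\phi=M/N\to\phi_0\in(0,\infty)$.
\end{cond}

\begin{cond}
$\|\Sigma\|+\|\Sigma^{-1}\|\le C$, and the solution $\mathbf c\in(0,\|\Sigma\|^{-1})$ of $\phi\int(\frac{x\mathbf c}{1-x\mathbf c})^2\pi_\Sigma(\mathrm dx)=1$ satisfies $\limsup\|\Sigma\|\mathbf c<1$.
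\end{cond}

Define the following positive numbers, all of order one:
\begin{gather*}
\beta=\phi\int\frac{x\mathbf c}{1-x\mathbf c}\,\pi_\Sigma(\mathrm dx),\qquad \lambda_+=\frac{1+\beta}{\mathbf c},\\
\frac1{\gamma^3}=\frac1{\mathbf c^3}\Big(1+\phi\int\Big(\frac{x\mathbf c}{1-x\mathbf c}\Big)^3\pi_\Sigma(\mathrm dx)\Big),\qquad
\alpha=\frac{(\gamma\lambda_+)^{3/2}}\pi .
\end{gather*}
For $\Sigma=I$ we have $\beta=\sqrt\phi$, $\lambda_+=(1+\sqrt\phi)^2$ and $\alpha=\phi^{1/4}(1+\sqrt\phi)/\pi$.

The spread $\sigma=\sigma_N\in[0,\sqrt N]$ is deterministic. For $\sigma=\sqrt N$ the variance constraint in $\mathcal S_\sigma$ is void.

\section{Main results}

\subsection{The critical window}

Let $\mathcal A_1>\mathcal A_2>\cdots$ be the Airy$_1$ point process, so that $\mathcal A_1$ has the type-1 Tracy--Widom law. For $b\ge0$, let $\ell_b$ be the unique solution in $(-\infty,\mathcal A_1]$ of
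\[
\sum_{a\ge1}(\mathcal A_a-\ell_b)_+^2=b^2 .
\]

\begin{thm}[Critical limit]\label{thm:crit}
If $\sqrt2\,\gamma\lambda_+N^{2/3}\sigma\to b\in[0,\infty)$, then
\[
\gamma N^{2/3}\big(\lo(\sigma)-\lambda_+,\ \hi(\sigma)-\lambda_+\big)\Rightarrow(\ell_b,\ \mathcal A_1+b).
\]
\end{thm}

\begin{cor}[Sharp threshold]\label{cor:TW}
The convergence $\gamma N^{2/3}(\|\mathcal W(w)\|-\lambda_+)\Rightarrow\mathcal A_1$ holds for every sequence of random vectors $w\in\mathcal S_\sigma$, however they depend on the directions, if and only if $N^{2/3}\sigma\to0$.
\end{cor}

\subsection{Larger spread}

Put
\begin{gather*}
\mu_*=\Big(\frac{15}{4\alpha\beta N}\Big)^{2/5},\qquad \sigma_*=\Big(\frac{2\mu_*}{7\beta}\Big)^{1/2},\qquad \tau=\sigma\wedge\sigma_*,\\
\mu=\Big(\frac{105\,\tau^2}{8\alpha N}\Big)^{2/7},\qquad \omega=N^{-1/12}+(N\mu^{3/2})^{-1/2}.
\end{gather*}
Then $\sigma_*\asymp N^{-1/5}$, and $\mu=\mu_*$ when $\sigma\ge\sigma_*$. If $\sigma\ge N^{-2/3+\epsilon}$, then $\omega\le N^{-c}$.

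\begin{thm}[Location]\label{thm:loc}
Fix $\epsilon>0$. If $\sigma\ge N^{-2/3+\epsilon}$, then
\[
\lo(\sigma)=\lambda_+\big(1-\mu+\beta\tau^2\big)+O_\prec(\omega\mu).
\]
\end{thm}

For $\sigma=o(N^{-1/5})$ the term $\beta\tau^2$ is $o(\mu)$. For $\sigma\ge\sigma_*$ we have $\mu-\beta\tau^2=\frac57\mu_*$, so to leading order nothing is gained by a spread larger than $\sigma_*$.

\begin{thm}[Gaussian fluctuations]\label{thm:clt}
Fix $\epsilon>0$. Suppose that $\Sigma=I$, $\phi_0\ne1$ and $\sigma\ge N^{-2/3+\epsilon}$. Then, with $\med$ denoting a median,
\[
\frac{2\pi\alpha N\sqrt\mu}{5\lambda_+}\,\big(\lo(\sigma)-\med\lo(\sigma)\big)\Rightarrow\mathcal N(0,1).
\]
\end{thm}

\begin{rem}
We do not prove Theorem \ref{thm:clt} for general $\Sigma$, and we do not study $\hi$ beyond the critical window. When $N^{2/3}\sigma$ diverges more slowly than every power of $N$, only Corollary \ref{cor:TW} applies.
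\end{rem}

\subsection{Sketch of the proof}

Attaching Gaussian radii to the directions makes the right singular vectors $\bv_a$ Haar distributed. The problem then becomes that of fitting a diagonal matrix with the largest possible trace below an invariant matrix $H$, whose eigenvalues are $E_a=\lambda_+/\lambda_a-1$.

To lift all eigenvalues of $H$ to a level $\nu$, we add the diagonal matrix
\[
f=\tfrac12\sum_a(\nu-E_a)_+(N\bv_a^2-1).
\]
Its variance is close to $t=\frac12\sum_a(\nu-E_a)_+^2$. Setting $t=\sigma^2$ gives both $\ell_b$ and the exponent $2/7$. The same matrix couples the edge to the bulk, which costs $\beta t$ and causes the saturation. A trial matrix shows that no other choice of radii does better.

For the fluctuations we use two further arguments. First, the value is concave in $(E_a)$. We magnify the fluctuation of $(E_a)$ by a large factor, apply the first-order estimate, and scale back, which divides the error by the same factor. Second, we show that the Lagrange multiplier has small operator norm. The Poincar\'e inequality then shows that the eigenvectors contribute negligibly. What remains is a mesoscopic linear statistic.

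\section{Preliminary results}

\subsection{The Gaussian sample}

Let $d_1,\dots,d_N$ be independent $\chi^2_M/M$ variables, independent of the directions. The matrix $Z$ with columns $\sqrt{\phi d_i}\,\mathbf u_i$ has independent $\mathcal N(0,1/N)$ entries. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $W=Z^*\Sigma Z$, and put $m_N(z)=N^{-1}\Tr(W-z)^{-1}$.

Let $\varrho$ be the deformed Mar\v cenko--Pastur law of $W$ and $m$ its Stieltjes transform. With $R=M\wedge N$, define $\gamma_a$ by $N\varrho([\gamma_a,\infty))=a-\frac12$ for $a\le R$, and $\gamma_a=0$ for $a>R$. We use the following known results.

\begin{lem}\label{lem:known}
\begin{enumerate}
\item[(a)] \cite{KY,LS} Near $\lambda_+$, the density of $\varrho$ is $\pi^{-1}\gamma^{3/2}\sqrt{\lambda_+-x}\,(1+O(\sqrt{\lambda_+-x}))$, and $m(\lambda_++\imath\eta)=-\mathbf c+O(\sqrt\eta)$.
\item[(b)] \cite{KY} We have $|\lambda_a-\gamma_a|\prec N^{-2/3}a^{-1/3}$ for $a\le cN$, and $|m_N-m|(\lambda_++\imath\eta)\prec(N\eta)^{-1}$ for $N^{-1/2}\le\eta\le1$.
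\item[(c)] \cite{LS}, \cite[Theorem 2.3]{MFM} For fixed $j$, $(\gamma N^{2/3}(\lambda_a-\lambda_+))_{a\le j}\Rightarrow(\mathcal A_a)_{a\le j}$.
\item[(d)] \cite{PY} If $\Sigma=I$ and $\phi_0\neq1$, then $|\lambda_a-\gamma_a|\prec N^{-2/3}\min(a,R+1-a)^{-1/3}$ for $a\le R$.
\item[(e)] \cite[Theorem 8.7]{LSX} In the setting of (d), let $g\in C_c^2(\R)$ and $N^{-2/3+c}\le\eta\le N^{-c}$. After a deterministic centering, $\sum_ag((\lambda_a-\lambda_+)/\eta)$ converges to a normal law with variance
\[
\mathcal V(g)=\frac1{4\pi^2}\int|s|\,\Big|\int g(-x^2)e^{\imath sx}\,\mathrm dx\Big|^2\mathrm ds .
\]
\end{enumerate}
\end{lem}

We need (e) for one function that is not twice differentiable.

\begin{lem}\label{lem:lss}
In the setting of Lemma \ref{lem:known}(e), let $S=\frac12\sum_a(1+(\lambda_a-\lambda_+)/\eta)_+^2$. Then $S-\med S\Rightarrow\mathcal N(0,4/(9\pi^2))$.
\end{lem}

Define $\Es_a=\lambda_+/\lambda_a-1$ and $E^0_a=\lambda_+/\gamma_a-1$, both equal to $+\infty$ for $a>R$. By (a) and (b), for $a\le cN$,
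\begin{equation}\label{eq:Eloc}
E^0_a=\Big(\frac{3(a-1/2)}{2\alpha N}\Big)^{2/3}\big(1+O(\sqrt{\kappa_a})\big),\qquad |\Es_a-E_a^0|\prec\frac{\kappa_a}a .
\end{equation}
Moreover, for $E=E^0$ and w.h.p.\ for $E=\Es$,
\begin{equation}\label{eq:beta}
\frac1N\sum_{a>n}\frac1{E_a}=\beta+O(N^{-1/10}).
\end{equation}
For $E^0$, compare the sum with $\int x(\lambda_+-x)^{-1}\varrho(\mathrm dx)=\lambda_+\mathbf c-1=\beta$. For $\Es$, take $\eta=N^{-1/5}$. The sum $N^{-1}\sum_{a>n}(\lambda_a-\lambda_+)^{-1}$ differs from $m_N(\lambda_++\imath\eta)$ by at most
\[
\frac n{N\eta}+\frac{C\eta}N\sum_{a>n}\kappa_a^{-2}\le CN^{-1/10},
\]
and we apply (a) and (b).

\subsection{Reduction to a semidefinite program}

By rotation invariance we may realize $Z=Z_0O^*$, where $Z_0^*\Sigma Z_0=\diag(\lambda_a)$ and $O=(\bv_1,\dots,\bv_N)$ is a Haar orthogonal matrix independent of $Z_0$. With $B=Z_0^*Z_0/\phi$ we then have
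\begin{equation}\label{eq:B}
d_i=(OBO^*)_{ii},\qquad \|B\|\le C,\qquad |N^{-1}\Tr B-1|\le N^{-9/10},
\end{equation}
where the two bounds hold w.h.p. We condition on $Z_0$ whenever convenient. Write
\[
V_j=(\bv_1,\dots,\bv_j),\qquad P_j=V_jV_j^*,\qquad \hat\psi_a=\bv_a^*\psi,\qquad \mathcal K(\psi)=\sum_a\kappa_a\hat\psi_a^2 .
\]

For $E\in(-1,\infty]^N$, let $H_E=\sum_aE_a\bv_a\bv_a^*$. We regard it as a quadratic form on the span of the $\bv_a$ with $E_a<\infty$. \emph{Every inequality involving $H_E$ is understood on this subspace.}

Since $\|\mathcal W(w)\|=\|W^{1/2}(w/d)W^{1/2}\|$, we have
\begin{equation}\label{eq:ray}
\frac{\lambda_+}{\|\mathcal W(w)\|}=\min_\psi\frac{\psi^*(H_{\Es}+1)\psi}{\psi^*(w/d)\psi}.
\end{equation}
Fix a constant $C_0\ge1\vee(\lambda_+\|\Sigma^{-1}\|/\phi)$, and define
\begin{gather}
\mathcal B=\{y\in[-1,C_0]^N:\ \sd(y)\le\sigma(1+\av y)\},\notag\\
F(E,d)=\max\{\av y:\ y\in\mathcal B,\ \ (1+y)/d\preceq H_E+1\}.\label{eq:F}
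\end{gather}
The set $\mathcal B$ is compact and convex, so $F$ is concave in $E$. Substituting $1+y=(1+\av y)w$ in \eqref{eq:ray} gives
\begin{equation}\label{eq:red}
\lambda_+/\lo(\sigma)=1+F(\Es,d).
\end{equation}
Here the bound $y_i\le C_0$ is automatic, because the semidefinite constraint says that $\|\mathcal W(1+y)\|\le\lambda_+$.

\subsection{Estimates for Haar matrices}

For $\mathbf u$ uniform on the unit sphere of $\R^j$ and $A$ symmetric, the Hanson--Wright inequality \cite{Ve} gives
\begin{equation}\label{eq:HW}
\PP\Big(\Big|\mathbf u^*A\mathbf u-\frac{\Tr A}j\Big|>C\,\frac{\sqrt s\|A\|_F+s\|A\|}j\Big)\le2e^{-s}+e^{-cj}.
\end{equation}
In particular $O_{ia}\prec N^{-1/2}$, and $\|d-1\|_\infty\prec N^{-1/2}$ under \eqref{eq:B}.

The logarithmic Sobolev inequality on $SO(N)$ implies, for Lipschitz $J$ and $p\ge2$,
\begin{equation}\label{eq:LSI}
\|J-\E J\|_{L^p}\le C\sqrt{p/N}\,\big\|\|\nabla J\|_F\big\|_{L^p},\qquad
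\PP(|J-\E J|>s)\le2e^{-cNs^2/\mathrm{Lip}(J)^2};
\end{equation}
see \cite{AS,Me}. We apply \eqref{eq:LSI} only to functions invariant under row sign changes or under column sign changes. For these it also holds on $O(N)$.

\begin{lem}\label{lem:d}
Let $B$ be deterministic and satisfy \eqref{eq:B}. Then w.h.p.\ $|\psi^*(1-1/d)\psi|\le N^{-1/12}\mathcal K(\psi)$ for all $\psi$. Consequently, for all $E$,
\[
H_{E-\zeta}\preceq H_E+1-1/d\preceq H_{E+\zeta}.
\]
\end{lem}

Realize $O$ by Gram--Schmidt orthogonalization of an $N\times N$ standard Gaussian matrix $\Gamma$. The first $j$ columns of $\Gamma$ are $\Gamma_j=\sqrt N\,V_jT_j$, where $T_j$ is upper triangular and independent of $O$. By the Bartlett decomposition, the entries of $\sqrt N\,T_j$ are independent, standard normal above the diagonal and $\chi_{N-a+1}$ at position $(a,a)$. Hence
\begin{equation}\label{eq:T}
\|T_j-I\|\prec\sqrt{j/N}.
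\end{equation}
Let $\bg$ be a standard Gaussian vector in $\R^N$, and let $\bg_j$ consist of its first $j$ coordinates.

\begin{lem}\label{lem:rows}
Let $j\le N$. Consider a deterministic family of at most $9^j$ functions $h:\R^N\to\R$ with a common bound $|h|\le\bar h$, where $\E\bar h(\bg)^p\le C_p$ for all $p$. Write $h$ also for the vector of values of $h$ at the rows of $\Gamma$. Then, simultaneously over the family,
\[
\big\|V_j^*hV_j-\E[h(\bg)\bg_j\bg_j^*]\big\|+|\av h-\E h(\bg)|\prec\sqrt{j/N}.
\]
\end{lem}

\begin{lem}\label{lem:apriori}
Let $E$ be deterministic with
\begin{equation}\label{eq:Eup}
E_a\le C(\kappa_a+N^{-2/5})\qquad\text{for }a\le cN.
\end{equation}
Then $\sd(x)\prec N^{-1/5}$ and $\av x\prec N^{-2/5}$, simultaneously for all $x\in[-C,C]^N$ with $x\preceq H_E$ and $\av x\ge-N^{-2/5}$.
\end{lem}

Lemmas \ref{lem:lss}--\ref{lem:apriori} are proved in the Appendix.

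\section{Two-sided bounds for the semidefinite program}

In this section $E$ and $B$ are deterministic, and $E$ need not be ordered. Given $\nu\in\R$, put
\[
q_a=(\nu-E_a)_+,\qquad Q=\sum_aq_a,\qquad t=\frac12\sum_aq_a^2,\qquad f_i=\frac12\sum_aq_a(NO_{ia}^2-1).
\]
Then $\av f=0$, and $\|f\|_\infty\prec\sqrt t$ by \eqref{eq:HW}.

\begin{defn}
The triple $(E,\nu,k)$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $1\le k\le CN^{2/5}$, $|\nu|\le CN^{-2/5}$ and $0<t\le CN^{-2/5}$;
\item[(A2)] $E_a-\nu\ge c\kappa_a$ for $a>k$;
\item[(A3)] $|N^{-1}\sum_{a>n}E_a^{-1}-\beta|\le CN^{-1/12}$.
\end{enumerate}
Its error parameter is
\[
\mathsf r=N^{-1/12}t+N^{-3/10}\sqrt t+\|q\|_\infty^2+N^{-9/10}.
\]
\end{defn}

All estimates below are uniform over admissible triples with given constants. Note that $q_a=0$ for $a>k$. The matrix $G=\sum_{a>n}E_a^{-1}\bv_a\bv_a^*$ satisfies
\begin{equation}\label{eq:G}
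\|G\|\le CN^{1/5},\qquad \|G\|_F\le CN^{11/20}.
\end{equation}

\subsection{Construction of the radii}

We include a perturbation that is needed only in Section 8. Let $\varphi(s)=1-\sqrt e\cos s$. Gaussian integration by parts gives, for every unit vector $z$,
\[
\E\varphi(z^*\bg)=0,\qquad \E[\varphi(z^*\bg)\bg\bg^*]=zz^*.
\]
Fix a $\frac14$-net $\mathcal Z$ of the unit sphere of $\R^{n_1}$ with $|\mathcal Z|\le9^{n_1}$. For $z\in\mathcal Z$ and a deterministic $\theta\in[0,\sqrt t]$, put
\[
g=f+\theta\varphi(\Gamma_{n_1}z),\qquad \bv_z=V_{n_1}z,\qquad \mathsf r_\theta=\mathsf r+\theta^2+\theta\sqrt{n_1/N}.
\]

\begin{prop}\label{prop:primal}
Let $(E,\nu,k)$ be admissible. There is an absolute constant $C_1$ such that, simultaneously for $z\in\mathcal Z$,
\begin{gather}
\av g\prec\theta\sqrt{n_1/N},\qquad \av{g^2}\le t+C_1\theta(\theta+\|q\|_\infty)+O_\prec(N^{-3/20}t),\label{eq:gmom}\\
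H_E+g-\theta\bv_z\bv_z^*\succeq\nu-\beta t-O_\prec(\mathsf r_\theta).\label{eq:primal}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: compressions of $g$ and $g^2$.} Let $\tilde f(\bg)=\frac12\sum_aq_a(\bg(a)^2-1)$, and let $\tilde f_i$ be its value at the $i$th row of $\Gamma$. With $\mathbf o_i=V_k^*\be_i$,
\[
\tilde f_i-f_i=\tfrac N2\,\mathbf o_i^*(T_kqT_k^*-q)\mathbf o_i .
\]
The matrix in parentheses has trace $\sum_aq_a(\|\Gamma\be_a\|^2/N-1)\prec\sqrt{t/N}$. By \eqref{eq:T}, its Frobenius norm is $O_\prec(\sqrt{tk/N})$. Thus \eqref{eq:HW} gives $\|\tilde f-f\|_\infty\prec\sqrt{tk/N}$.

Direct computation gives
\[
\E[\tilde f\bg\bg^*]=q,\qquad \E\tilde f^2=t,\qquad \E[\tilde f^2\bg\bg^*]=t+2q^2 .
\]
If $\Pi$ is a projection of rank at most two, then $\E[\tilde f\mid\Pi\bg]=\frac12(\bg^*\Pi q\Pi\bg-\Tr\Pi q)$ has $L^2$ norm at most $\|q\|_\infty$. Hence $\E[\tilde f\varphi(z^*\bg)]$ and $\|\E[\tilde f\varphi(z^*\bg)\bg\bg^*]\|$ are both $O(\|q\|_\infty)$.

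Apply Lemma \ref{lem:rows} to $\tilde f/\sqrt t$, to $\varphi(z^*\bg)$ with $j\ge n_1$, and to $(\tilde f+\theta\varphi(z^*\bg))^2/t$ with $j=n$. We obtain \eqref{eq:gmom}. With $J=\sum_aq_a\bv_a\bv_a^*+\theta\bv_z\bv_z^*$, we also obtain
\begin{gather}
\|P_j(g-J)P_j\|\prec\sqrt{tj/N}+\theta\sqrt{n_1/N}\qquad(k\le j\le N),\label{eq:comp}\\
\|P_ng^2P_n\|\le t+O_\prec(N^{-3/20}t+\theta^2+\|q\|_\infty^2).\notag
\end{gather}

Now condition on $\Gamma_n$. This fixes $g$ and $P_n$, and leaves $G$ uniformly rotated in the range of $1-P_n$. Apply \eqref{eq:HW} with $s=Cn$ to a net of the unit sphere in the range of $(1-P_n)gP_n$, and take a union bound over $z$. By \eqref{eq:G}, the deviation is $O(N^{-1/10})$. By (A3), the compression of $G$ to that range therefore has norm at most $\beta+CN^{-1/12}$. Hence
\begin{equation}\label{eq:gGg}
\|P_ngGgP_n\|\le\beta t+O_\prec(\mathsf r_\theta).
\end{equation}

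\emph{Step 2: the quadratic form.} Split the indices at the points $j_l=2^lk\wedge N$, $l\geq0$, and let $\psi^{(l)}$ be the corresponding components of a vector $\psi$. For symmetric $A$,
\[
|\psi^*A\psi|\le2\|\psi\|\sum_l\|P_{j_l}AP_{j_l}\|\,\|\psi^{(l)}\|.
\]
There are $O(\log N)$ terms. So \eqref{eq:comp} implies, simultaneously for all $\psi$,
\begin{equation}\label{eq:dyadic}
|\psi^*(g-J)\psi|\prec\sqrt t\,\|\psi\|\Big(\sum_a\frac{a\vee k}N\hat\psi_a^2\Big)^{1/2}+\theta\sqrt{n_1/N}\,\|\psi\|^2 .
\end{equation}

We must bound from below the form
\[
A=H_E+g-\theta\bv_z\bv_z^*-\nu=(H_E-\nu)_++(g-J).
\]
Let $\psi$ be a unit vector in its domain, and put $\psi'=P_n\psi$ and $\psi''=\psi-\psi'$.

For $a\le n$ we have $a/N\le CN^{-1/10}\kappa_a$. Put $\mathcal E'=\mathcal K((1-P_k)\psi')$. Then (A2) and \eqref{eq:dyadic} give
\[
\psi'^*A\psi'\ge c\mathcal E'-O_\prec\big(N^{-1/20}\sqrt{t\mathcal E'}+\mathsf r_\theta\big)\ge-O_\prec(\mathsf r_\theta).
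\]
Next put $\mathcal E''=\psi''^*H_E\psi''$, so that $\mathcal E''\ge c\mathcal K(\psi'')\ge cN^{-1/5}\|\psi''\|^2$. Since $\theta\le\sqrt t\le CN^{-1/5}$ and $n_1\le n$, \eqref{eq:dyadic} gives
\[
|\psi''^*g\psi''|\prec\sqrt t\,\|\psi''\|\sqrt{\mathcal E''}\prec N^{-1/10}\mathcal E''.
\]
Also $|\nu|\|\psi''\|^2\le CN^{-1/5}\mathcal E''$. Thus w.h.p.\ $\psi''^*A\psi''\ge(1-N^{-1/12})\mathcal E''$. Finally, the Cauchy--Schwarz inequality gives
\[
2|\psi''^*A\psi'|=2|\psi''^*g\psi'|\le(1-N^{-1/12})\mathcal E''+\frac{\psi'^*gGg\psi'}{1-N^{-1/12}} .
\]
Adding the three bounds and using \eqref{eq:gGg} proves \eqref{eq:primal}.
\end{proof}

\begin{cor}\label{cor:lower}
Assume \eqref{eq:B} and $\sigma\ge cN^{-2/3}$. Let $(E-\zeta,\nu,k)$ be admissible, with parameters satisfying
\[
t+C_1\theta(\theta+\|q\|_\infty)\le\sigma^2(1-N^{-1/12}).
\]
Then w.h.p.\ for each $z\in\mathcal Z$ there is $y\in\mathcal B$ such that
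\[
H_E+1-(1+y)/d\succeq\theta\bv_z\bv_z^*,\qquad \av y\ge\nu-\beta t-O_\prec(\mathsf r_\theta).
\]
In particular, taking $\theta=0$ gives $F(E,d)\ge\nu-\beta t-O_\prec(\mathsf r)$.
\end{cor}

\begin{proof}
For small $\varepsilon>0$, take $x=\nu-\beta t-N^\varepsilon\mathsf r_\theta-g$ and $y=dx$. The semidefinite inequality follows from \eqref{eq:primal} and Lemma \ref{lem:d}. Up to a factor $N^\varepsilon$, we have
\[
\|x\|_\infty\prec N^{-1/5},\qquad \av x\prec N^{-2/5},\qquad |y-x|_N\prec N^{-1/2}\sqrt t+N^{-9/10}.
\]
Together with \eqref{eq:gmom}, this gives the bound on $\av y$. It also gives $\sd(y)\le\sigma(1-\frac13N^{-1/12})\le\sigma(1+\av y)$, so $y\in\mathcal B$.
\end{proof}

\subsection{A matching trial matrix}

\begin{prop}\label{prop:dual}
Let $(E,\nu,k)$ be admissible. Simultaneously for all $x\in\R^N$ with $x\preceq H_E$,
\[
\av x\le\nu-\beta t-2\Big(\frac1Q-\beta\Big)\big(\av{xf}+t\big)
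+O_\prec\Big(\mathsf r+|x|_N\big(N^{-1/12}\sqrt t+N^{1/20}\|q\|_\infty\big)\Big).
\]
\end{prop}

\begin{proof}
Put $p=q/Q$, $Y_0=\sum_ap_a\bv_a\bv_a^*$ and $Y=(1-Gf)Y_0(1-fG)$. The matrix $Y$ is positive semidefinite and supported on the domain of $H_E$. Hence $\Tr xY\le\Tr H_EY$. Since $GP_n=0$, \eqref{eq:gGg} with $\theta=0$ gives
\[
\Tr H_EY=\sum_ap_aE_a+\Tr(Y_0fGf)\le\nu-\frac{2t}Q+\beta t+O_\prec(\mathsf r).
\]
It therefore suffices to show that
\begin{equation}\label{eq:diagY}
NY_{ii}=1+2(1/Q-\beta)f_i+O_\prec\big(N^{-1/12}\sqrt t+N^{1/20}\|q\|_\infty\big).
\end{equation}

By definition, $N(Y_0)_{ii}=1+2f_i/Q$. To treat the other terms, condition on $V_k$. By \eqref{eq:HW}, polarization and \eqref{eq:G}, any $V_k$-measurable vectors $\mathbf a,\mathbf b$ satisfy
\[
\mathbf a^*G\mathbf b=\beta'\mathbf a^*(1-P_k)\mathbf b+O_\prec(N^{-9/20}\|\mathbf a\|\|\mathbf b\|),\qquad
\beta'=\frac{\Tr G}{N-k}=\beta+O(N^{-1/12}).
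\]
By \eqref{eq:comp} and $k^2\le N$,
\[
\|V_k^*fP_k\be_i\|\le\|q\mathbf o_i\|+\|V_k^*fV_k-q\|\,\|\mathbf o_i\|\prec\sqrt{t/N}.
\]
Moreover $\|Y_0\be_i\|\prec\|p\|/\sqrt N$, and $\sqrt t\,\|p\|=\sqrt2\,t/Q\le\|q\|_\infty$. Take $\mathbf a=\be_i$, first with $\mathbf b=fY_0\be_i$ and then with $\mathbf b=f\bv_a$. This yields
\begin{align*}
N(GfY_0)_{ii}&=\beta'f_i(1+2f_i/Q)+O_\prec(N^{1/20}\|q\|_\infty),\\
N(GfY_0fG)_{ii}&=N\sum_ap_a(\be_i^*Gf\bv_a)^2\prec N^{1/10}t\le CN^{-1/10}\sqrt t .
\end{align*}
Since $f_i^2/Q\prec\|q\|_\infty$, we obtain \eqref{eq:diagY}.
\end{proof}

\begin{cor}\label{cor:upper}
Assume \eqref{eq:B}, \eqref{eq:Eup}, $\sigma\ge cN^{-2/3}$, and that $F(E,d)\ge-N^{-1/2}$ w.h.p. Let $(E+\zeta,\nu,k)$ be admissible, with $\|q\|_\infty\le CN^{-2/5}$ and $\tau\le C\sqrt t$. Then for every maximizer $y$ in \eqref{eq:F}, the vector $x=y/d$ satisfies
\begin{gather}
\sd(x)\prec\tau,\qquad \sd(x)\le\sigma(1+N^{-1/12})\quad\text{w.h.p.},\label{eq:sdx}\\
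F(E,d)\le\nu-\beta t-2(1/Q-\beta)\big(\av{xf}+t\big)+O_\prec(\mathsf r).\label{eq:upper}
\end{gather}
\end{cor}

\begin{proof}
Lemma \ref{lem:d} gives $x\preceq H_{E+\zeta}$. Also $|x-y|_N\prec N^{-1/2}|x|_N$. Thus Lemma \ref{lem:apriori} applies, and gives $\sd(x)\prec N^{-1/5}$ and $|\av x|+|\av y|\prec N^{-2/5}$. Now \eqref{eq:sdx} follows from $y\in\mathcal B$.

Consequently $|x|_N\prec\sqrt t+N^{-2/5}$ and $\av y=\av x+O_\prec(\mathsf r)$. Since $\|q\|_\infty\le C\min(\sqrt t,N^{-2/5})$, the error in Proposition \ref{prop:dual} is $O_\prec(\mathsf r)$.
\end{proof}

\section{Proof of Theorem \ref{thm:crit} and Corollary \ref{cor:TW}}

Suppose first that $b>0$, and put $k=\lceil N^{1/10}\rceil$. Then $\zeta_k=o(N^{-2/3})$. The $o(\cdot)$ bounds in this section hold w.h.p.

\medskip\noindent\emph{The minimum.} Let $\nu_0$ solve $\frac12\sum_a(\nu_0-\Es_a)_+^2=\sigma^2$. Let $\nu_+$ solve the same equation for $\Es+\zeta$. Let $\nu_-$ solve it for $\Es-\zeta$, with right side $\sigma^2(1-N^{-1/12})$.

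Each root lies within $\sqrt2\sigma$ of the least entry of its sequence, so it is $O_\prec(N^{-2/3})$. By \eqref{eq:Eloc} and \eqref{eq:beta}, the triples $(\Es\pm\zeta,\nu_\pm,k)$ are w.h.p.\ admissible, with $\mathsf r\le CN^{-9/10}$. A root is $1$-Lipschitz in the sup norm of the sequence. It is also $\sqrt2$-Lipschitz in $\sqrt t$, because $Q\ge\sqrt{2t}$. Hence $\nu_\pm=\nu_0+o(N^{-2/3})$.

Corollary \ref{cor:lower} gives $F(\Es,d)\ge\nu_--o(N^{-2/3})$. For the converse, apply Corollary \ref{cor:upper} with $\nu_+$, for which $t=\sigma^2$. Here $\sqrt{2t}\le Q\le\sqrt{2kt}=o(1)$, so $0\le1/Q-\beta\le1/\sigma$. By \eqref{eq:gmom} and \eqref{eq:sdx},
\[
-\av{xf}-t\le\sd(x)|f|_N-t\le CN^{-1/12}\sigma^2 .
\]
Therefore $F(\Es,d)=\nu_0+o(N^{-2/3})$.

For $a\le k$ we have $\Es_a=(\lambda_+-\lambda_a)/\lambda_++o(N^{-2/3})$. So \eqref{eq:red} gives
\begin{equation}\label{eq:lo}
\lo(\sigma)=\ell+o(N^{-2/3}),\qquad\text{where}\quad\sum_a(\lambda_a-\ell)_+^2=2\lambda_+^2\sigma^2 .
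\end{equation}

\medskip\noindent\emph{The maximum.} The variance constraint implies $\|w-1\|_\infty\le\sqrt N\sigma=O(N^{-1/6})$. Hence the constraint $w\ge0$ is inactive, and the denominator in \eqref{eq:ray} is $(1+O(N^{-1/6}))\|\psi\|^2$. Subtracting $1$ from \eqref{eq:ray} and optimizing over $w$, we get
\begin{equation}\label{eq:maxform}
\frac{\lambda_+}{\hi(\sigma)}-1=\big(1+O(N^{-1/6})\big)\min_{\|\psi\|=1}\Big\{\psi^*(H_{\Es}+1-1/d)\psi-\sigma\sd(N\psi^2/d)\Big\}.
\end{equation}

Write $\psi'=P_k\psi$ and $\psi''=\psi-\psi'$. By \eqref{eq:LSI}, each entry of the tensor $N\sum_i\mathbf o_i^{\otimes4}$ is within $O_\prec(N^{-1/2})$ of its mean. Thus, uniformly in $\psi'$,
\[
N\|\psi'\|_4^4=\big(3+O_\prec(k^2N^{-1/2})\big)\|\psi'\|^4,\qquad \sd(N\psi'^2)=(\sqrt2+o(1))\|\psi'\|^2 .
\]
Every vector $\mathbf a$ in the range of $P_j$ satisfies $\|\mathbf a\|_\infty\prec\sqrt{j/N}\|\mathbf a\|$, and hence $N^{1/4}\|\mathbf a\|_4\prec j^{1/4}\|\mathbf a\|$. Summing over dyadic blocks of indices above $k$ gives
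\[
\Theta:=N^{1/4}\|\psi''\|_4\prec k^{-1/12}N^{1/3}\mathcal K(\psi'')^{1/2}.
\]
By H\"older's inequality, $|N\psi^2-N\psi'^2|_N\le C(\Theta+\Theta^2)$. Consequently
\[
\sigma\sd(N\psi^2/d)\le\sqrt2\sigma+o(N^{-2/3})+o(1)\mathcal K(\psi'').
\]
On the other hand, Lemma \ref{lem:d} and \eqref{eq:Eloc} give
\[
\psi^*(H_{\Es}+1-1/d)\psi\ge\Es_1-\zeta_k+c\mathcal K(\psi'').
\]
So the minimum in \eqref{eq:maxform} is at least $\Es_1-\sqrt2\sigma-o(N^{-2/3})$. The vector $\psi=\bv_1$ attains this value up to $o(N^{-2/3})$. Hence
\begin{equation}\label{eq:hi}
\hi(\sigma)=\lambda_1+\sqrt2\lambda_+\sigma+o(N^{-2/3}).
\end{equation}

\medskip\noindent\emph{Conclusion.} Restrict the sum in \eqref{eq:lo} to $a\le j$. The resulting root is a continuous function of $\lambda_1,\dots,\lambda_j$ and $\sigma$. It equals $\ell$ unless $\lambda_{j+1}>\lambda_1-\sqrt2\lambda_+\sigma$. Since $\mathcal A_j\to-\infty$, the probability of this exception vanishes as $N\to\infty$ and then $j\to\infty$. Lemma \ref{lem:known}(c) now proves the theorem for $b>0$.

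For $b=0$, compare with the spread $\sigma'=\varepsilon N^{-2/3}$. By monotonicity, \eqref{eq:lo} and \eqref{eq:hi}, both $\lo(\sigma)$ and $\hi(\sigma)$ are within $C\varepsilon N^{-2/3}$ of $\lambda_1$. Letting $\varepsilon\to0$ completes the proof of the theorem.

The case $b=0$ gives sufficiency in Corollary \ref{cor:TW}. If $N^{2/3}\sigma\ge c$ along a subsequence, choose a spread at most $\sigma$ that corresponds to a small $b>0$. Take $w$ to be a measurable maximizer for that spread. The limit along the subsequence is then $\mathcal A_1+b$, which proves necessity. \qed

\section{Proof of Theorem \ref{thm:loc}}

From now on $\sigma\ge N^{-2/3+\epsilon}$. With a large constant $C_2$, put
\[
k=\lceil C_2N\mu^{3/2}\rceil,\qquad Q_0=\tfrac4{15}\alpha N\mu^{5/2},\qquad F_0=\mu-\beta\tau^2 .
\]
The definitions give
\begin{equation}\label{eq:scales}
N^c\le k\le CN^{2/5},\quad \mu\asymp\kappa_k,\quad Q_0\asymp k\mu,\quad \tau^2=\tfrac27\mu Q_0\asymp k\mu^2,\quad \beta Q_0\le1 .
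\end{equation}
The last inequality is an equality when $\sigma\ge\sigma_*$. In particular $\frac57\mu\le F_0\le\mu$.

In view of \eqref{eq:red}, the theorem follows from the next proposition.

\begin{prop}\label{prop:value}
Let $E$ be $\Es$ or $E^0$. Let $B$ be independent of $O$ and satisfy \eqref{eq:B} w.h.p., with $(E,B)$ a function of $Z_0$. Then $F(E,d)=F_0+O_\prec(\omega\mu)$, and every maximizer satisfies $|y|_N\prec\tau$.
\end{prop}

\begin{proof}
By \eqref{eq:Eloc}, w.h.p.
\[
\sum_{a\le k}\Big|E_a\pm\zeta_a-\Big(\frac{3a}{2\alpha N}\Big)^{2/3}\Big|\le C\omega k\mu .
\]
Compare the sums defining $t$ and $Q$ with integrals against $\alpha N\sqrt s\,\mathrm ds$. For the sequences $E$ and $E\pm\zeta$, uniformly in $\nu\in[\mu/2,2\mu]$, this gives
\begin{equation}\label{eq:tQ}
t=\tau^2(\nu/\mu)^{7/2}(1+O(\omega)),\qquad Q=Q_0(\nu/\mu)^{5/2}(1+O(\omega)),\qquad \|q\|_\infty\le C\mu .
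\end{equation}
By \eqref{eq:Eloc} and \eqref{eq:beta}, the corresponding triples are admissible. By \eqref{eq:scales}, they have $\mathsf r\le C\omega\mu$.

Take $\nu=\mu(1-C_3\omega)$, with $C_3$ so large that $t\le\tau^2(1-\omega)$. Corollary \ref{cor:lower} gives $F(E,d)\ge F_0-O_\prec(\omega\mu)$.

For the upper bound, apply Corollary \ref{cor:upper} with $\nu=\mu$. Since $|\av{xf}|+t\prec\tau^2$, replacing $Q$ by $Q_0$ in \eqref{eq:upper} costs $O_\prec(\omega\tau^2/Q_0)=O_\prec(\omega\mu)$. Hence
\[
F(E,d)\le F_0+2(1/Q_0-\beta)(-\av{xf}-t)+O_\prec(\omega\mu).
\]
If $\sigma\ge\sigma_*$, the middle term vanishes. Otherwise $\sigma=\tau$ and $0\le1/Q_0-\beta\le1/Q_0$, while \eqref{eq:gmom}, \eqref{eq:sdx} and \eqref{eq:tQ} give $-\av{xf}-t\le C\omega\tau^2$. The middle term is then at most $C\omega\mu$.

The bound on $|y|_N$ follows from \eqref{eq:sdx} and $0\le\av y\le2\mu\le C\tau$.
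\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

The fluctuation scale in the theorem is $\mu^2/Q_0\asymp\mu/k\asymp(N\sqrt\mu)^{-1}$.

Since $\Sigma=I$, we have $B=\diag(\lambda_a)/\phi$. Let $B^0=\diag(\gamma_a)/\phi$, which also satisfies the bounds in \eqref{eq:B}. Fix a smooth function $\chi:\R\to[\frac12,2]$ with bounded derivative, equal to the identity near $1$. Put
\[
d^0_i=\chi\big((OB^0O^*)_{ii}\big),\qquad \Phi(E)=F(E,d^0).
\]
The cutoff is inactive w.h.p., so Sections 5 and 7 apply to $\Phi$. By Lemma \ref{lem:known}(d),
\[
\|d-d^0\|_\infty\prec N^{-1}\sum_a|\lambda_a-\gamma_a|\prec N^{-1}.
\]
Multiplying $1+y$ by $1-N^{-1+\varepsilon}$ turns a feasible point for either of $d,d^0$ into a feasible point for the other. Hence
\begin{equation}\label{eq:d0}
F(\Es,d)=\Phi(\Es)+O_\prec(N^{-1}).
\end{equation}

\subsection{Dependence on the eigenvalues}

Put $h_a=\Es_a-E_a^0$ for $a\le R$ and $h_a=0$ for $a>R$. Let
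\[
q^0_a=(\mu-E^0_a)_+,\qquad \Delta=\frac1{Q_0}\sum_aq_a^0h_a .
\]
By \eqref{eq:Eloc},
\begin{equation}\label{eq:h}
\sum_{a\le k}|h_a|\prec\mu,\qquad \sum_{a\le k}h_a^2\prec\mu^2/k,\qquad \Delta\prec\mu/k .
\end{equation}

\begin{lem}\label{lem:lin}
$\Phi(\Es)=\Phi(E^0)+\Delta+O_\prec(\sqrt\omega\,\mu/k)$.
\end{lem}

\begin{proof}
Condition on the eigenvalues. For small $\varepsilon>0$, put
\[
T=k\sqrt\omega\ge1,\qquad E^\pm=E^0\pm Th,\qquad \nu^\pm=\mu\pm T\Delta-N^\varepsilon\omega\mu .
\]
We check that Corollary \ref{cor:lower} applies to $(E^\pm-\zeta,\nu^\pm,k)$.

Lemma \ref{lem:known}(d) gives $T|h_a|\prec(\sqrt\omega\,k/a+N^{-4/15})\kappa_a$. Also $\nu^\pm=\mu(1+o(1))$. Thus (A2) and (A3) hold.

Next write $\nu^\pm-E^\pm_a+\zeta_a=\mu-E^0_a+s_a$, where
\[
s_a=\pm T(\Delta-h_a)-N^\varepsilon\omega\mu+\zeta_a .
\]
By \eqref{eq:h}, \eqref{eq:tQ} and the definition of $\Delta$,
\[
\sum_{a\le k}s_a^2\prec\omega\tau^2,\qquad \sum_aq_a^0s_a=-N^\varepsilon\omega\mu Q_0+O_\prec(\omega\tau^2).
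\]
We use the elementary inequality
\begin{equation}\label{eq:taylor}
0\le\tfrac12(u+s)_+^2-\tfrac12u_+^2-u_+s\le\tfrac12s^2 .
\end{equation}
It gives $t=\tau^2-N^\varepsilon\omega\mu Q_0+O_\prec(\omega\tau^2)$, so $0<t\le\tau^2(1-\omega)$ w.h.p. Finally,
\[
\|q\|_\infty^2\prec(\mu+TN^{-2/3})^2\le C\mu^2k^{2/3}\le CN^{-2/15}\mu ,
\]
so that $\mathsf r\prec\omega\mu$.

Since $\varepsilon$ is arbitrary, Corollary \ref{cor:lower} and Proposition \ref{prop:value} give
\[
\Phi(E^\pm)\ge F_0\pm T\Delta-O_\prec(\omega\mu)\ge\Phi(E^0)\pm T\Delta-O_\prec(\omega\mu).
\]
By concavity of $\Phi$ along the line $E^0+sh$,
\[
\frac{\Phi(E^+)-\Phi(E^0)}T\le\Phi(\Es)-\Phi(E^0)\le\frac{\Phi(E^0)-\Phi(E^-)}T .
\]
The lemma follows, because $\omega\mu/T=\sqrt\omega\,\mu/k$.
\end{proof}

\subsection{Dependence on the eigenvectors}

The quantity $\Phi_0=\Phi(E^0)$ is a function of $O$ alone. It is invariant under column sign changes.

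\begin{lem}\label{lem:var}
$\operatorname{Var}\Phi_0\le N^{-c}(\mu/k)^2$ for some $c>0$.
\end{lem}

\begin{proof}
Write $H=H_{E^0}\succeq0$. The point $y=-1$ of $\mathcal B$ satisfies the semidefinite constraint strictly. By Lagrange duality there is $Y=V_R\hat YV_R^*\succeq0$ such that
\begin{equation}\label{eq:lag}
\mathcal L(y,\hat Y,O):=\av y+\Tr\big[(H+1-(1+y)/d^0)Y\big]\le\Phi_0\qquad\text{for all }y\in\mathcal B .
\end{equation}
The choice $y=-1$ shows that $\Tr Y\le1+C_0$ for every $O$. Put $D=(\sum_iY_{ii}^2)^{1/2}$.

\medskip\noindent\emph{Step 1: the gradient.} If $y'$ is a maximizer at another matrix $O'$, then
\[
\Phi_0(O')-\Phi_0(O)\le\mathcal L(y',\hat Y,O')-\mathcal L(y',\hat Y,O).
\]
Consider the path $e^{sA}O$, with $A$ antisymmetric, keeping $y$ and $\hat Y$ fixed. Along it $\Tr HY$ is constant, and $\|\partial_sd^0\|\le C\|A\|_F$. Hence
\[
|\partial_s\mathcal L|\le C\|A\|_F\big(\|\tilde yY\|_F+D\big),\qquad \tilde y=(1+y)/d^0-1 .
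\]
It follows that $\Phi_0$ is $C$-Lipschitz. As $O'\to O$, every limit point of $y'$ is then a maximizer at $O$. Therefore, for almost every $O$,
\begin{equation}\label{eq:grad}
\|\nabla\Phi_0\|_F^2\le C\|Y\|\sup_y\Tr(\tilde y^2Y)+CD^2,
\end{equation}
where the supremum is over the maximizers at $O$.

\medskip\noindent\emph{Step 2: the diagonal of $Y$.} W.h.p.\ we have $\Phi_0\le2\mu$ and $H+1-1/d^0\succeq H_{E^0-\zeta}\succeq0$. If $u\in[0,1]^N$ and $|u|_N\le\tau/2$, then $-u\in\mathcal B$, and \eqref{eq:lag} gives
\begin{equation}\label{eq:test}
\sum_iu_iY_{ii}\le4\mu+2\av u .
\end{equation}
If $D>0$, take $u_i=\frac12\min(1,\sqrt N\tau)Y_{ii}/D$. Since $\av u\le|u|_N$ and $\mu\le C\tau$, we obtain
\[
D\le C(\mu+N^{-1/2}).
\]
For a maximizer $y$, Proposition \ref{prop:value} allows the choice $u=N^{-\varepsilon}y^2$ in \eqref{eq:test}. It gives $\Tr(y^2Y)\prec\mu+\tau^2\le C\mu$. As $\tilde y_i^2\le Cy_i^2+O_\prec(N^{-1})$, we conclude that
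\[
\Tr(\tilde y^2Y)\prec\mu .
\]

\medskip\noindent\emph{Step 3: the norm of $Y$.} Define $E'_a=E^0_a-c'\kappa_{n_1}\mathbf 1(a>n_1)$ with a small constant $c'>0$, and take $\nu=\mu(1-C_3\omega)$. The modification does not change $q$ and preserves (A2). It changes the sum in (A3) by at most $C\kappa_{n_1}N^{1/10}=o(N^{-1/12})$.

Apply Corollary \ref{cor:lower} to $E'$ with $\theta=0$. It gives $y\in\mathcal B$ with
\[
H+1-(1+y)/d^0\succeq c'\kappa_{n_1}(1-P_{n_1}),\qquad \av y\ge\Phi_0-O_\prec(\omega\mu).
\]
Inserting this $y$ in \eqref{eq:lag} yields
\[
\Tr[(1-P_{n_1})Y]\prec\omega\mu/\kappa_{n_1}.
\]

Next apply the same corollary to $E^0$ with $\theta=\sqrt\omega\,\tau$. Since $\theta(\theta+\mu)\le C\omega\tau^2$, its hypothesis holds when $C_3$ is large. Now \eqref{eq:lag} gives, simultaneously for $z\in\mathcal Z$,
\[
\theta\,\bv_z^*Y\bv_z\prec\omega\mu+\theta\sqrt{n_1/N}.
\]
Because $\mathcal Z$ is a $\frac14$-net, this bounds $\|P_{n_1}YP_{n_1}\|$. As $Y\succeq0$, we have $\|Y\|\le\|P_{n_1}YP_{n_1}\|+\Tr[(1-P_{n_1})Y]$. Therefore
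\begin{equation}\label{eq:normY}
\|Y\|\prec\sqrt{\omega/k}+\sqrt{n_1/N}+\omega\mu/\kappa_{n_1}.
\end{equation}

\medskip\noindent\emph{Step 4: the variance.} By \eqref{eq:grad} and Step 2,
\[
N\mu\|\nabla\Phi_0\|_F^2\prec N\mu^2\|Y\|+N\mu^3+\mu .
\]
The last two terms are $O(N^{-1/5})$. We have $N\mu^2\asymp k\sqrt\mu\le CN^{1/5}$ and $k\mu\le C$. So the three terms of \eqref{eq:normY} contribute at most
\[
C\sqrt\omega,\qquad CN^{1/5-0.205},\qquad C\big(N^{-1/5-1/12}+N^{-2/5}\big)N^{41/150}\le CN^{-1/100},
\]
respectively. The gradient is bounded on the exceptional event. The case $p=2$ of \eqref{eq:LSI} therefore gives $\operatorname{Var}\Phi_0\le N^{-c}/(N^2\mu)$, which is the assertion.
\end{proof}

\subsection{Completion of the proof}

By \eqref{eq:d0} and Lemmas \ref{lem:lin} and \ref{lem:var},
\[
F(\Es,d)=\E\Phi_0+\Delta+o_{\PP}(\mu/k).
\]
Let $S$ be the statistic of Lemma \ref{lem:lss} with $\eta=\lambda_+\mu$, so that $\mu^2S=\frac12\sum_a(\mu-1+\lambda_a/\lambda_+)_+^2$. Let $S^0$ be the same sum with $\gamma_a$ in place of $\lambda_a$. W.h.p.\ only indices $a\le k$ contribute. For these,
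\[
1-\gamma_a/\lambda_+=E^0_a+O(\mu^2),\qquad (\gamma_a-\lambda_a)/\lambda_+=h_a(1+O(\mu)).
\]
Hence \eqref{eq:taylor} and \eqref{eq:h} give $\mu^2(S-S^0)=-Q_0\Delta+O_\prec(\mu^2/k+\mu^3)$. By Lemma \ref{lem:lss},
\[
\frac{3\pi Q_0}{2\mu^2}\big(F(\Es,d)-\med F(\Es,d)\big)\Rightarrow\mathcal N(0,1).
\]
Finally, $3\pi Q_0/(2\mu^2)=2\pi\alpha N\sqrt\mu/5$. The theorem follows from \eqref{eq:red}, since $F(\Es,d)=o(1)$ w.h.p. \qed

\appendix
\section{Proofs of the results in Section 4}

\subsection{Proof of Lemma \ref{lem:lss}}

The ordered nonzero eigenvalues have a density of the form $\prod_{a<b}(\lambda_a-\lambda_b)_+\prod_ah(\lambda_a)$. This density is multivariate totally positive of order two. Hence increasing events are positively correlated \cite{KR}. We use this to control a smoothing error, adapting a comparison device of Newman \cite{Ne}.

For a function $J$, write $S(J)=\sum_aJ(u_a\wedge1)$, where $u_a=(\lambda_a-\lambda_+)/\eta$. The truncation at $1$ is inactive w.h.p. Let $g(u)=\frac12(1+u)_+^2$. Mollification gives, for $0<\delta<1$, functions $g_\delta\in C_c^\infty$ that vanish on $(-\infty,-2]$ and satisfy $|g'-g_\delta'|\le\delta$ on $[-2,1]$. Fix $J\in C_c^\infty$ that is nondecreasing on $(-\infty,1]$, with $J'\ge1$ on $[-2,1]$.

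Both variables $A_\pm=S(J)\pm S(g-g_\delta)/\delta$ are nondecreasing in each eigenvalue. Let $a_\pm$ be their medians, and put
\[
X=A_++A_--a_+-a_-=2S(J)-a_+-a_- .
\]
Positive correlation gives $\PP(X\ge0)\ge\frac14$ and $\PP(X\le0)\ge\frac14$. By Lemma \ref{lem:known}(e), $X$ is therefore tight, uniformly in $\delta$. Positive correlation also gives
\[
\tfrac12\PP(A_+-a_+>s)\le\PP(X>s),\qquad \tfrac12\PP(A_+-a_+<-s)\le\PP(X<-s).
\]
Thus $S(g-g_\delta)/\delta=A_+-S(J)$ is tight after centering, uniformly in $\delta$.

The functions $g_\delta(-x^2)$ converge to $g(-x^2)$ in $H^1(\R)$, so $\mathcal V(g_\delta)\to\mathcal V(g)$. Apply Lemma \ref{lem:known}(e) to $g_\delta$ and let $\delta\to0$. We obtain $S-\med S\Rightarrow\mathcal N(0,\mathcal V(g))$.

For $s>0$, the Fourier transform of $\frac12(1-x^2)_+^2$ is $4\sqrt{2\pi}\,s^{-5/2}\mathrm J_{5/2}(s)$, where $\mathrm J_{5/2}$ is the Bessel function. The Weber--Schafheitlin integral gives
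\[
\mathcal V(g)=\frac{16}\pi\int_0^\infty\frac{\mathrm J_{5/2}(s)^2}{s^4}\,\mathrm ds=\frac{16}\pi\cdot\frac1{36\pi}=\frac4{9\pi^2}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:d}}

Let $\mathring B$ be the traceless part of $B$, and put $r_i=(O\mathring BO^*)_{ii}$. Then $\|r\|_\infty\prec N^{-1/2}$ and $\|1-1/d-r\|_\infty\prec N^{-9/10}$. Since $\mathcal K(\psi)\ge N^{-2/3}\|\psi\|^2$, it suffices to bound $\psi^*r\psi$.

The function $\bv_a^*r\bv_b=\sum_iO_{ia}O_{ib}r_i$ has mean $2\mathring B_{ab}/(N+2)$. Its gradient has norm at most $2\|r\|_\infty+2\|\mathring B\|\max_i|O_{ia}|$, which is bounded and is $O_\prec(N^{-1/2})$. By \eqref{eq:LSI}, $\bv_a^*r\bv_b\prec N^{-1}$.

For every $j$, the Cauchy--Schwarz inequality gives $\sum_{a\le j}|\hat\psi_a|\le C(N^{2/3}j^{1/3}\mathcal K(\psi))^{1/2}$. Take $j=\lceil N^{2/5}\rceil$. We use the entrywise bound when $a\wedge b\le j$, and $\|r\|_\infty$ on the remaining block. This yields
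\[
|\psi^*r\psi|\prec\big((j/N)^{1/6}+N^{-1/2}\kappa_j^{-1}\big)\mathcal K(\psi)\le CN^{-1/10}\mathcal K(\psi),
\]
which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:rows}}

Replace $h$ by $h\mathbf 1(\bar h\le N^\varepsilon)$. W.h.p.\ this changes no value at a row of $\Gamma$, and it changes the expectations by $O(N^{-D})$ for every $D$.

For a unit vector $\mathbf a\in\R^j$, the quantity $N^{-1}\mathbf a^*\Gamma_j^*h\Gamma_j\mathbf a$ is an average of independent variables with subexponential norm $O(N^\varepsilon)$. By Bernstein's inequality, it deviates from its mean by more than $N^{2\varepsilon}\sqrt{j/N}$ with probability at most $2\exp(-cN^\varepsilon j)$. The same holds for $\av h$. Take a union bound over the family and over a $\frac14$-net of vectors $\mathbf a$. Finally, replace $\Gamma_j/\sqrt N$ by $V_j$ using \eqref{eq:T}. \qed

\subsection{Proof of Lemma \ref{lem:apriori}}

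Let $j=\lceil N^{2/5}\rceil$, $\Psi=V_j/\sqrt j$ and $\Pi=P_{\lfloor cN\rfloor}-P_j$. The numbers $N(\Psi\Psi^*)_{ii}$ have average $1$, and each equals $1+O_\prec(N^{-1/5})$. Hence
\begin{equation}\label{eq:ap}
0\le\Tr\Psi^*(H_E-x)\Psi\le CN^{-2/5}-\av x+O_\prec(N^{-1/5})\sd(x).
\end{equation}
The form $H_E-x$ is nonnegative and is bounded on the range of $\Pi$. Also $\Pi H_E\Psi=0$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:ap2}
\|\Pi x\Psi\|_F^2\le C\Tr\Psi^*(H_E-x)\Psi\prec N^{-2/5}+N^{-1/5}\sd(x).
\end{equation}

For fixed $x$ and $a\ne b$,
\[
\E(\bv_a^*x\bv_b)^2=\frac{N\sd(x)^2}{(N-1)(N+2)},
\]
so $\E\|\Pi x\Psi\|_F^2\ge c\sd(x)^2$. The map $O\mapsto\|\Pi x\Psi\|_F$ is $Cj^{-1/2}$-Lipschitz. By \eqref{eq:LSI},
\[
\|\Pi x\Psi\|_F\ge c\sd(x)-N^{\varepsilon-1/5}
\]
outside an event of probability at most $2\exp(-cN^{1+2\varepsilon})$.

A $1/N$-net of $[-C,C]^N$ in the sup norm has $e^{O(N\log N)}$ points, and both sides are $C$-Lipschitz in that norm. So the last bound holds for all $x$ at once, up to $O(1/N)$. Combining it with \eqref{eq:ap2} gives $\sd(x)\prec N^{-1/5}$. Then \eqref{eq:ap} gives $\av x\prec N^{-2/5}$. \qed

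\begin{thebibliography}{99}
\small
\bibitem{AS} \textsc{Aida, S.} and \textsc{Stroock, D.} (1994). \textit{Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities}. Math. Res. Lett., 1:75--86.
\bibitem{AB} \textsc{Aspelmeier, T.} and \textsc{Braun, A.} (2010). \textit{Sample-to-sample fluctuations and bond chaos in the $m$-component spin glass}. Phys. Rev. B, 81:094439.
\bibitem{AM} \textsc{Aspelmeier, T.} and \textsc{Moore, M. A.} (2004). \textit{Generalized Bose--Einstein phase transition in large-$m$ component spin glasses}. Phys. Rev. Lett., 92:077201.
\bibitem{CL} \textsc{Chen, G.} and \textsc{Lyu, X.} (2026). \textit{Tracy--Widom law for sample covariance matrices under quadratic form concentration}. arXiv:2610.41416.
\bibitem{CDG} \textsc{Cheng, Y.}, \textsc{Diakonikolas, I.} and \textsc{Ge, R.} (2019). \textit{High-dimensional robust mean estimation in nearly-linear time}. Proceedings of SODA 2019.
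\bibitem{DX} \textsc{Ding, X.} and \textsc{Xie, J.} (2023). \textit{Tracy--Widom distribution for the edge eigenvalues of elliptical model}. arXiv:2304.07893.
\bibitem{DXYZ} \textsc{Ding, X.}, \textsc{Xie, J.}, \textsc{Yu, L.} and \textsc{Zhou, W.} (2023). \textit{Extreme eigenvalues of sample covariance matrices under generalized elliptical models with applications}. arXiv:2303.03532.
\bibitem{EH} \textsc{Esfandiari, H.} and \textsc{Hajiaghayi, M.} (2026). \textit{Optimal rank and stability of random semidefinite programs}. arXiv:2612.48601.
\bibitem{Ha} \textsc{Hastings, M. B.} (2000). \textit{Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry}. J. Stat. Phys., 99:171--217.
\bibitem{KR} \textsc{Karlin, S.} and \textsc{Rinott, Y.} (1980). \textit{Classes of orderings of measures and related correlation inequalities I}. J. Multivariate Anal., 10:467--498.
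\bibitem{KY} \textsc{Knowles, A.} and \textsc{Yin, J.} (2017). \textit{Anisotropic local laws for random matrices}. Probab. Theory Related Fields, 169:257--352.
\bibitem{LS} \textsc{Lee, J. O.} and \textsc{Schnelli, K.} (2016). \textit{Tracy--Widom distribution for the largest eigenvalue of real sample covariance matrices with general population}. Ann. Appl. Probab., 26:3786--3839.
\bibitem{LSX} \textsc{Li, Y.}, \textsc{Schnelli, K.} and \textsc{Xu, Y.} (2021). \textit{Central limit theorem for mesoscopic eigenvalue statistics of deformed Wigner matrices and sample covariance matrices}. Ann. Inst. H. Poincar\'e Probab. Statist., 57. arXiv:1909.12821.
\bibitem{MFM} \textsc{Ma, R.}, \textsc{Fan, Z.} and \textsc{Misiakiewicz, T.} (2026). \textit{Tracy--Widom--Airy statistics at each spectral edge for sample covariance matrices with non-linear data}. arXiv:2612.21535.
\bibitem{MYZ} \textsc{Ma, Y.}, \textsc{Yu, L.} and \textsc{Zhou, W.} (2026). \textit{Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy--Widom fluctuations at a random edge}. arXiv:2612.24223.
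\bibitem{Me} \textsc{Meckes, E.} (2019). \textit{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem{MS} \textsc{Montanari, A.} and \textsc{Sen, S.} (2016). \textit{Semidefinite programs on sparse random graphs and their application to community detection}. Proceedings of STOC 2016.
\bibitem{Ne} \textsc{Newman, C. M.} (1980). \textit{Normal fluctuations and the FKG inequalities}. Comm. Math. Phys., 74:119--128.
\bibitem{PY} \textsc{Pillai, N. S.} and \textsc{Yin, J.} (2014). \textit{Universality of covariance matrices}. Ann. Appl. Probab., 24:935--1001.
\bibitem{Ve} \textsc{Vershynin, R.} (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
\bibitem{WXYZ} \textsc{Wen, J.}, \textsc{Xie, J.}, \textsc{Yu, L.} and \textsc{Zhou, W.} (2019). \textit{Tracy--Widom limit for the largest eigenvalue of high-dimensional covariance matrices in elliptical distributions}. arXiv:1901.05166.
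\end{thebibliography}

\end{document}
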